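# Rényi Divergences and Graph Clustering with Non-Uniform Uncertainties: Algorithms and Matching Low-Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the computation needed for graph clustering depends on the distribution of measurement uncertainties. There are $n$ nodes and any number of clusters of size about $K=n^\kappa$, with $0<\kappa<1$. Each pair yields an independent observation, with known law $\mu$ inside clusters and $\nu$ elsewhere. For $1<\alpha\le2$, let $w_\alpha=n(K/n)^\alpha$ and $\Delta_\alpha=\mathbb E_\nu(d\mu/d\nu)^\alpha-1$.

If $w_\alpha\Delta_\alpha\ge n^\epsilon$ and the likelihood ratio is at most $n/K$, we recover the clusters exactly in time $n^{O(1+w_\alpha)}$. If $w_\alpha\Delta_\alpha\le n^{-\epsilon}$ and at least an $n^{-o(1)}$ fraction of the nodes are outliers, we prove that estimators of degree $w_\alpha$ have vanishing correlation with the truth. Under the conjectured correspondence between degree and running time, these bounds match in the exponent throughout the subexponential range, apart from boundary cases. They include the planted dense subgraph problem. They also show that, at a fixed information budget, a few accurate measurements can be much cheaper to process than many inaccurate ones.

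## 1. Introduction

Pairwise measurements often come with a confidence level. Chen, Lim and Xu (2014) modeled this by giving each pair a known error probability $P_{ij}$, drawn from a distribution $\mathbb Q$. They showed that a weighted convex program recovers clusters of size at least $K$ when

$$\mathbb E(1-2P)^2\gtrsim \frac{n\log n}{K^2}. \tag{1}$$

For two equal clusters they proved a lower bound that matches up to the logarithm. They also argued that a limited measurement budget is best spent unevenly.

For small clusters, (1) is far from the information limit, which is about $1/K$. For $K<\sqrt n$ it never holds. What can be computed between these two limits, and does the shape of $\mathbb Q$ matter?

We answer both questions with one family of conditions. In this model, up to factors $n^{\epsilon}$ and under the assumptions of Section 4, the inequality

$$\mathbb E\left[\frac{(1-2P)^2}{P^{\alpha-1}}\right]\ \ge\ \frac{n^{\alpha-1}}{K^\alpha} \tag{2}$$

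separates success in time $n^{O(1+w_\alpha)}$ from failure at degree $w_\alpha=K^\alpha/n^{\alpha-1}$. As $\alpha\downarrow1$, it becomes the information limit. At $\alpha=2$, it is a Kesten–Stigum condition, and polynomial time suffices. The less time is available, the larger the relevant $\alpha$, and the more the rare confident measurements count.

The main technical contribution is the lower bound. Second-moment calculations for this problem are dominated by small, overly dense subgraphs, which almost never occur. We give an exact decomposition that charges the dense core of each subgraph to a real cluster and the remainder to noise. This replaces the second moment by the $\alpha$-th moment. It loses only a constant factor per edge, with no dependence on the degree.

### 1.1. Related Work

**Weighted clustering.** Lim, Chen and Xu (2017) extended the weighted convex program to general observations. Chen and Xu (2016) described the statistical and computational regimes for Bernoulli observations, with many clusters and outliers. Our Theorem 1(a) is an adaptation of these convex analyses, included for completeness.

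**Small clusters.** For edge probabilities $p$ and $q$, Bhaskara et al. (2010) introduced the log-density threshold $p=q^\kappa$. They gave a caterpillar algorithm for dense subgraphs, and a subexponential version of it. The two operations in our search are theirs. For block models with more than $\sqrt n$ communities, Chin et al. (2025) gave efficient recovery below the Kesten–Stigum bound. Carpentier, Giraud and Verzelen (2025) located the polynomial-time threshold, with low-degree lower bounds. Their model needs no outliers, but their condition loses a power of the degree, so it does not identify the subexponential complexity.

**Lower bounds.** We use the low-degree estimation framework of Schramm and Wein (2022) and the dual-certificate method of Sohn and Wein (2025). When all cores are empty, our certificate is essentially the one Sohn and Wein use for a planted submatrix. At the log-density threshold, Dhawan, Mao and Wein (2025) proved detection bounds at degree $n^{o(1)}$. Jones et al. (2023) proved sum-of-squares bounds at a small polynomial degree. General observation laws were studied for detection by Brennan, Bresler and Huleihel (2019) and by Kunisky (2024), whose notion of coordinate degree we use.

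To our knowledge, the degree exponent obtained here is new even for a single planted dense subgraph with $p/q$ polynomially large.

## 2. Problem Setup

There are $r\ge1$ disjoint clusters among $n$ nodes. Nodes in no cluster are *outliers*. Let $Y^*_{ij}=1$ if $i$ and $j$ lie in a common cluster, and $Y^*_{ij}=0$ otherwise. For each pair we independently observe a label $O_{ij}$, with law $\mu$ if $Y^*_{ij}=1$ and $\nu$ otherwise. We assume that $\mu,\nu,K$ are known, and write

$$\rho=K/n<1,\qquad L=d\mu/d\nu .$$

In the *uncertainty model* of Chen, Lim and Xu, the label is $(P_{ij},A_{ij})$. Here $P_{ij}\sim\mathbb Q$ lies in $[0,1/2]$, and $A_{ij}$ is $Y^*_{ij}$ flipped with probability $P_{ij}$.

**Divergences.** Fix $\alpha\in(1,2]$ and let $f_\alpha(t)=t^\alpha-1-\alpha(t-1)$. Define

$$\Delta_\alpha=\mathbb E_\nu f_\alpha(L),\qquad w_\alpha=n\rho^\alpha,\qquad S_\alpha=w_\alpha\Delta_\alpha,$$

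with $\Delta_\alpha=\infty$ unless $\mu\ll\nu$. The Rényi divergence of order $\alpha$ is $\log(1+\Delta_\alpha)/(\alpha-1)$.

We also use $\bar\Delta_\alpha=\mathbb E_\nu[f_\alpha(L);L\le1/\rho]$ and $\bar S_\alpha=w_\alpha\bar\Delta_\alpha$. These equal $\Delta_\alpha$ and $S_\alpha$ when $L\le n/K$.

Taylor's formula gives, with constants depending only on $\alpha$,

$$f_\alpha(t)\asymp (t-1)^2\max(t,1)^{\alpha-2}. \tag{3}$$

In the uncertainty model, $\Delta_\alpha$ is therefore comparable to the left side of (2).

**Low-degree estimators.** A function has *degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ labels.

For lower bounds, each node independently joins each of the $r$ clusters with probability $\rho$. It is an outlier with the remaining probability $\theta=1-r\rho>0$. Define

$$\mathrm{Corr}_D^2=\sup_{\deg f\le D}\frac{(\mathbb E[fY^*_{12}])^2}{\mathbb E[f^2]\;\mathbb E[Y^*_{12}]}.$$

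A perfect estimator has ratio one. If $\mathrm{Corr}_D\to0$, no degree-$D$ estimator improves on the zero estimator by a constant factor in mean squared error.

Degree $D$ is a standard proxy for time $\exp(\tilde O(D))$ (Hopkins, 2018). That correspondence is conjectural, and none of our proofs uses it.

Throughout, "w.h.p." means with probability at least $1-n^{-3}$ for large $n$.

## 3. Algorithms

### 3.1. A Convex Program

For $i\neq j$, let $W_{ij}$ be the value of $(L-1)\mathbf 1\{L\le1/\rho\}$ at $O_{ij}$, minus its mean under $\nu$. Set $W_{ii}=0$. We solve

$$\max_{0\le Y_{ij}\le1}\ \sum_{i,j}\Big(W_{ij}-\frac{\bar\Delta_2}{2}\Big)Y_{ij}-\frac{K\bar\Delta_2}{8}\|Y\|_* . \tag{4}$$

The weights are linear in the likelihood ratio, not logarithmic.

### 3.2. Seeded Search

Given $\alpha$ and $\epsilon$, put $\eta=\epsilon/5$, $\zeta=\eta(\alpha-1)$ and $J=\lceil1/\zeta\rceil$. Let

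$$g=\frac{L-1}{L+1}-\mathbb E_\nu\frac{L-1}{L+1},\qquad \delta=\int\frac{(d\mu-d\nu)^2}{d\mu+d\nu}.$$

Then $\mathbb E_\mu g=\delta$ and $\mathbb E_\nu g=0$, and both variances are at most $\delta$. The *completion* of a set $T$ consists of $T$ and all $i\notin T$ with $\sum_{j\in T}g(O_{ij})\ge|T|\delta/2$.

We first build a list of candidate clusters.

**Case 1: $\delta w_\alpha\ge n^\eta$.** List the completions of all sets of size $\lceil w_\alpha\rceil$.

**Case 2: $\delta w_\alpha<n^\eta$.** Choose $\tau$ so that, with $p=\mu(L\ge\tau)$,

$$n^{3\eta}\le\tau\le1/\rho,\qquad w_\alpha\, p\,\tau^{\alpha-1}\ge n^{4\eta}. \tag{5}$$

We show below that $\tau$ exists. Call two nodes neighbors if their label has $L\ge\tau$. Assign the nodes independently and uniformly to layers $V_0,\dots,V_{J+1}$, and put $w=\min\{\lceil w_\alpha\rceil,\lceil1/p\rceil\}$.

For every choice of disjoint seeds $I_0,\dots,I_J\subset V_0$ of size $w$, start from $T=I_0$. Try every sequence of at most $J$ operations, where operation $t$ is one of the following.

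- *Expand:* replace $T$ by its neighbors in the next layer.
- *Filter:* keep the nodes of $T$ that have a neighbor in $I_t$.

For each resulting $T$ and each $k\le n$, take the nodes of $V_{J+1}$ with at least $k$ neighbors in $T$. Add the completion of this set to the list.

**Selection.** Call a set $M$ *plausible* if $K/2\le|M|\le2K$ and the average of $g$ over its pairs is at least $0.99\delta$. Its *score* is the sum of $g-\delta/2$ over its pairs. Scan the plausible candidates in decreasing order of score, and keep each one that is disjoint from those already kept.

## 4. Main Results

### 4.1. Recovery Guarantees

**Theorem 1.** *Fix any clustering whose cluster sizes lie in $[K/2,2K]$, with or without outliers.*

*(a) If $\bar S_2\ge C\log n$ for a universal constant $C$, then w.h.p. $Y^*$ is the unique solution of (4).*

*(b) Fix $\alpha\in(1,2]$ and $\epsilon>0$. If $K\le n^{1-\epsilon}$ and $\bar S_\alpha\ge n^\epsilon$, then w.h.p. seeded search returns exactly the clusters. It takes $n^{O(1+w_\alpha)}$ operations, with a constant depending on $\alpha$ and $\epsilon$.*

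### 4.2. Lower Bounds

**Theorem 2.** *Fix $\alpha\in(1,2]$. There are $c,C>0$, depending only on $\alpha$, such that the following hold for all $\mu,\nu,K,r$ with $\theta>0$.*

*(a) If $S_\alpha\le c\theta$, then for all $1\le D\le1/\Delta_\alpha$, and in particular for $1\le D\le w_\alpha$,*

$$\mathrm{Corr}_D^2\le C\theta^{-2}\rho^{\alpha-1}.$$

*(b) Fix $\epsilon>0$. If $\Delta_\alpha=O(1)$, $S_\alpha\le\theta n^{-\epsilon}$ and $D\le(\log n)^{2-\epsilon}$, then*

$$\mathrm{Corr}_D^2\le\theta^{-2}\rho^{\alpha-1}n^{o(1)}.$$

For Bernoulli labels with $2q\le p\le1/2$, put $d=nq$ and $\lambda=Kp/(nq)$. Then $S_\alpha\asymp d\lambda^\alpha$, which interpolates between the percolation quantity $d\lambda$ and the Kesten–Stigum quantity $d\lambda^2$. For fixed $\theta$, part (a) needs only a constant margin, so it also covers graphs of bounded average degree.

In the corollaries, $K=n^\kappa$ with $\kappa\in(0,1)$ fixed, and every low-degree statement assumes $\theta\ge n^{-o(1)}$. We say that the problem has *exponent $\gamma>0$* if, for every small $\epsilon'>0$:

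- exact recovery is possible w.h.p. in time $\exp(n^{\gamma+\epsilon'})$;
- $\mathrm{Corr}_D\to0$ for $D=n^{\gamma-\epsilon'}$.

**Corollary 1.** *Suppose that $L\le(n/K)^{1-\epsilon}$ for a fixed $\epsilon>0$, and that $S_{\alpha_*}=n^{o(1)}$ for a fixed $\alpha_*\in(1,2)$. Let*

$$\gamma=1-\alpha_*(1-\kappa).$$

*If $\gamma<0$, exact recovery is possible in polynomial time. If $\gamma>0$, the problem has exponent $\gamma$.*

The exponent does not depend on the number of clusters.

### 4.3. The Computational Value of Non-Uniform Uncertainty

We first hold the information budget $\mathbb E(1-2P)^2\asymp n^{-b}$ fixed and vary the accuracy.

**Corollary 2.** *Fix $0<b<\kappa$ and $0\le a<1-\kappa$. Let $P=n^{-a}/4$ with probability $n^{-b}$, and $P=1/2$ otherwise. Put*

$$a_0=\min\{b(1-\kappa)/\kappa,\ 1-2\kappa+b\}.$$

*If $a>a_0$, exact recovery is possible in polynomial time. If $a<a_0$, the problem has exponent*

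$$\gamma=\frac{b(1-\kappa)-a\kappa}{1-\kappa-a}.$$

*The same holds for Bernoulli labels with $p=n^{-b}$ and $q=n^{-a-b}/4$.*

The exponent decreases strictly with $a$. For example, take $\kappa=0.4$ and $b=0.2$. Constant error probabilities give exponent $0.2$. Error probabilities of order $n^{-0.2}$ give exponent $0.1$, and order $n^{-0.31}$ gives polynomial time. The left side of (1) has the same order in all three cases.

Even a distribution that does not depend on $n$ can move the polynomial-time threshold below $K=\sqrt n$.

**Corollary 3.** *Let $\mathbb Q$ be fixed, with $\mathbb Q(P\le t)\asymp t^\beta$ as $t\downarrow0$ for some $\beta>0$. Put*

$$\kappa_*=\min\{1/2,\ \beta/(1+\beta)\}.$$

*If $\kappa>\kappa_*$, exact recovery is possible in polynomial time. If $\kappa<\kappa_*$, then $\mathrm{Corr}_D\to0$ for $D=(\log n)^{2-\epsilon}$, for each fixed $\epsilon>0$.*

## 5. Conclusion

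Within the low-degree framework, the value of an uncertainty distribution is measured by a Rényi divergence whose order is set by the available computation. Three limitations remain. The lower bound needs outliers, although their fraction may vanish. The subexponential algorithm needs a margin of $n^\epsilon$. Finally, the two bounds need not match when labels with $L>n/K$ dominate the divergence.

## 6. Proofs

### 6.1. Proof of Theorem 1

**Part (a).** We follow the subgradient argument of Chen, Lim and Xu (2014). Write $\Delta=\bar\Delta_2$, $S=\bar S_2=K\rho\Delta$ and $E=W-\Delta Y^*$. Since $\Delta\le2/\rho$, we have $K\ge S/2$.

The entries of $E$ above the diagonal are independent, centered and $O(1/\rho)$. Their variance is at most $\Delta/\rho$ inside clusters and at most $\Delta$ elsewhere. Each row therefore has total variance at most $3n\Delta$. The diagonal entries have magnitude at most $\Delta$.

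Let $\Pi$ be the projection onto the span of the cluster indicators. The matrix and scalar Bernstein inequalities (Tropp, 2012) give, w.h.p.,

$$\frac{\|E\|}{K\Delta}+\frac{\|\Pi E\|_\infty}{\Delta}\lesssim\sqrt{\frac{\log n}{S}}+\frac{\log n}{S}+\frac1K .$$

For large $C$, it follows that $\|E\|\le\lambda_0:=K\Delta/8$ and $\|\Pi E\|_\infty<\Delta/12$. Thus $\Pi+\lambda_0^{-1}(I-\Pi)E(I-\Pi)$ is a subgradient of the nuclear norm at $Y^*$. For any feasible $Y$, the objective at $Y^*$ exceeds that at $Y$ by at least

$$\Big(\frac\Delta2-\lambda_0\|\Pi\|_\infty-3\|\Pi E\|_\infty\Big)\|Y-Y^*\|_1 .$$

Since $\|\Pi\|_\infty\le2/K$, this is positive unless $Y=Y^*$.

**Part (b).** The running time follows by counting the choices of seeds.

By (3), for $t\ge1$,

$$\mathbb E_\nu[f_\alpha(L);L\le t]\lesssim t^{\alpha-1}\delta . \tag{6}$$

Taking $t=1/\rho$ gives $K\delta\gtrsim n^\epsilon$. By Bernstein's inequality, for $t\le 1$, a signed sum of $g$ over $N$ distinct pairs deviates from its mean by $tN\delta$ with probability at most

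$$2\exp(-ct^2N\delta). \tag{7}$$

**Lemma 1.** *With probability $1-n^{-\omega(1)}$, every cluster is on the list.*

The lemma is proved in Section 6.1.1. Given the lemma, it remains to analyze the selection step.

Apply (7) and a union bound to all sets with size in $[K/2,2K]$. Every cluster is then plausible. Moreover, at least $98\%$ of the pairs of any plausible set $M$ are within-cluster pairs. Hence some cluster $C$ contains at least $98\%$ of $M$.

Fix such a pair $M\ne C$. The score of $C$ minus the score of $M$ is a signed sum over two disjoint families: the pairs of $C$ that meet $C\setminus M$, and the pairs of $M$ that meet $M\setminus C$. Together they contain $N\gtrsim K|M\triangle C|$ pairs. At most a quarter of the second family are within-cluster pairs, so the mean difference is at least $N\delta/4$.

By (7), the difference is positive except with probability $\exp(-\Omega(K\delta|M\triangle C|))$. For each $C$, at most $n^k$ sets $M$ have $|M\triangle C|=k$. So the difference is positive for all these pairs simultaneously.

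Every false plausible candidate is therefore scanned after a true cluster that it intersects. By induction along the scan, exactly the true clusters are kept. ∎

#### 6.1.1. Proof of Lemma 1

Fix a cluster $C$. Note that $\lceil w_\alpha\rceil=o(K)$. In Case 1, (7) shows that the completion of a fixed $\lceil w_\alpha\rceil$-subset of $C$ is $C$.

Consider Case 2. By (6), the labels with $L<n^{3\eta}$ contribute $O(n^{4\eta})$ to $\bar S_\alpha\ge n^{5\eta}$. The labels with $\tau\le L<2\tau$ contribute at most $2w_\alpha\tau^{\alpha-1}\mu(L\ge\tau)$. There are $O(\log n)$ dyadic ranges, so some $\tau$ satisfies (5).

Two nodes are neighbors with probability $p$ inside a cluster, and with probability at most $p/\tau$ otherwise. Condition on the layers, each of which contains $\Theta(K)$ nodes of $C$. Fix disjoint seeds in $C\cap V_0$.

We define a deterministic sequence of operations and parameters $(s,x)$, with $x\le1$, so that the current set satisfies

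$$|T\cap C|=\Theta(s),\qquad |T|=O(s/x),\qquad \max_{C'\ne C}|T\cap C'|\le s\,n^{-\zeta}(\log n)^{O(1)} . \tag{8}$$

Start with $(s,x)=(w,1)$ and use the following rules.

- If $x\tau<n^\eta$, Filter, and set $s'=swp$ and $x'=\min(1,x\tau)$.
- If $x\tau\ge n^\eta$ and $sp<\log^2n$, Expand, and set $s'=K\min(1,sp)$ and $x'=x\tau\rho/\log^2n$.
- Otherwise, stop.

The first operation is an Expand, because $wp\le2$.

*Progress.* Consider the potential $\Phi=sx^{\alpha-1}$. By (5) and the choice of $w$, we have $wp\tau^{\alpha-1}\ge n^{3\zeta}$. A Filter has $x'\ge x\tau n^{-\eta}$, so it multiplies $\Phi$ by at least $n^{2\zeta}$. An Expand multiplies $\Phi$ by at least

$$\frac{Kp(\tau\rho)^{\alpha-1}}{\log^4n}=\frac{w_\alpha p\tau^{\alpha-1}}{\log^4n}\ge n^{2\zeta}.$$

During the first $J$ operations, $1\le\Phi\le s=O(K)$. So the sequence stops within $J$ operations. Also, $s\ge n^{2\zeta}$ after every operation.

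*The invariant.* Each operation examines pairs that have not been examined before. Given the past, the three new counts in (8) are sums of independent indicators. Their target values are at least $n^\zeta$. By Chernoff's bound, it suffices to check their means.

A Filter retains a node of $C$ with probability $\Theta(wp)$, and any other node with probability at most $wp/\tau$. This gives all three means.

For an Expand, $|T|p/\tau=O(spn^{-\eta})$. Hence a node of $C$ in the next layer is included with probability $\Theta(\min(1,sp))$. Using $\tau\le1/\rho$, the expected total size is at most

$$|T|(np/\tau+2Kp)=O\Big(\frac{Ksp}{x\tau\rho}\Big)=O(s'/x').$$

The expected count in another cluster $C'$ is at most

$$2K\big(|T\cap C'|p+|T|p/\tau\big)\le s'n^{-\zeta}(\log n)^{O(1)}.$$

The number of operations is bounded, so (8) holds throughout.

*The last step.* At termination, each node of $C\cap V_{J+1}$ has $\Theta(sp)$ expected neighbors in $T$, and $sp\ge\log^2n$. Every other node of that layer has $o(sp)$ expected neighbors. By Chernoff's bound, some threshold $k$ selects exactly $C\cap V_{J+1}$. By (7), the completion of this fixed set is $C$.

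All failure probabilities are $n^{-\omega(1)}$. A union bound over $C$ finishes the proof. ∎

### 6.2. Proof of Theorem 2

We may assume that there are finitely many labels. Indeed, each summand of an estimator can be approximated in $L^2$ using a finite partition of the label space, and merging labels does not increase $\Delta_\alpha$. We may also assume that $\nu$ has full support.

Let $z_i\in\{0,1,\dots,r\}$ be the cluster of node $i$, with $0$ denoting an outlier. We construct a function $u$ of $z$ and the labels such that

$$\mathbb E[fY^*_{12}]=\mathbb E[fu]\quad\text{whenever }\deg f\le D. \tag{9}$$

Cauchy–Schwarz then gives $\mathrm{Corr}_D^2\le\mathbb E[u^2]/(r\rho^2)$.

**Patterns and cores.** A *pattern* $G$ is a set of pairs, called edges, each carrying a label $\ell_e$. Inclusion of patterns respects labels. Let $V(G)$ consist of the endpoints of $G$ together with nodes $1$ and $2$.

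Give nodes $1$ and $2$ the price $\frac12\log(1/\rho)$ each, and every other node the price $\log(1/\rho)$. Write $t(A)$ for the total price of a node set $A$, and define

$$\phi_G(A)=\sum_{e\in G,\ e\subset A}\log\max(L(\ell_e),1)-t(A).$$

This function is supermodular, so the union of two maximizers is a maximizer. Let $\mathrm{core}(G)$ be the largest maximizer, and put $B(G)=V(G)\setminus\mathrm{core}(G)$.

**Lemma 2.** *There are numbers $c(H)$ with $|c(H)|\le2^{|H|}$ such that, for every pattern $G$,*

$$\sum_{H\subset G}c(H)\,\mathbf 1\{\text{no edge of }G\setminus H\text{ meets }B(H)\}=1. \tag{10}$$

*If $c(H)\neq0$, then every node of $V(H)$ is connected in $H$ to node $1$ or node $2$, and every edge of $H$ inside $\mathrm{core}(H)$ has $L>1$.*

The lemma is proved in Section 6.2.1. We first deduce the theorem from it.

**Step 1: expansion.** Let $\pi$ be the probability measure proportional to $\min(\mu,\nu)$. For each label $\ell$, define the signed measure

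$$\sigma_\ell=(\mu(\ell)-\nu(\ell))(\mathbf 1_\ell-\pi),$$

where $\mathbf 1_\ell$ is the point mass at $\ell$. Each $\sigma_\ell$ has total mass zero, and $\sum_\ell\sigma_\ell=\mu-\nu$. Given $z$, the label of a pair $e$ therefore has law

$$\omega_e=\nu+Y_e^*\sum_\ell\sigma_\ell .$$

Fix $f$ of degree at most $D$. Let $F(G)$ be the integral of $f$ against the product of $\sigma_{\ell_e}$ for $e\in G$ and $\nu$ for $e\notin G$. If $|G|>D$, each summand of $f$ ignores some edge of $G$, so $F(G)=0$.

Write $Y^G=\prod_{e\in G}Y^*_e$ and $h_H=\prod_{e\in H}(d\sigma_{\ell_e}/d\omega_e)(O_e)$. Expanding the product measures gives

$$\mathbb E[f\mid z]=\sum_GF(G)Y^G,\qquad \mathbb E[fh_H\mid z]=\sum_{G\supset H}F(G)Y^{G\setminus H}, \tag{11}$$

whenever the densities in $h_H$ exist.

**Step 2: the certificate.** Suppose $c(H)\ne0$, and write $v=|V(H)|$, $U=\mathrm{core}(H)$ and $B=B(H)$. Let $\mathcal E_H$ be the event that all nodes of $B$ are outliers and all nodes of $U$ lie in one cluster. The second requirement is void if $U$ is empty.

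On $\mathcal E_H$, the edges of $H$ that meet $B$ have law $\nu$. The other edges of $H$ have law $\mu$, and their pattern labels have $L>1$. So $h_H$ is well defined on $\mathcal E_H$.

By connectivity, $Y^*_{12}Y^H$ indicates that all of $V(H)$ lies in one cluster. This event has probability $r\rho^v$. For $G\supset H$, it follows that

$$r\rho^v\,\mathbb E[Y^{G\setminus H}\mid\mathcal E_H]=\mathbb E[Y^*_{12}Y^G]\ \mathbf 1\{\text{no edge of }G\setminus H\text{ meets }B\}. \tag{12}$$

Indeed, both sides vanish if an edge of $G\setminus H$ meets $B$. Otherwise $Y^{G\setminus H}$ depends only on the assignments outside $B$. These have the same law given $\mathcal E_H$ as given $Y^*_{12}Y^H=1$.

Equations (10)–(12) show that (9) holds with

$$u=\sum_{|H|\le D}c(H)\,\frac{r\rho^{|V(H)|}}{\mathbb P(\mathcal E_H)}\,\mathbf 1_{\mathcal E_H}\,h_H .$$

**Step 3: near-orthogonality.** Given $z$, terms of $u$ with different underlying edge sets are orthogonal. It remains to handle different labelings of one edge set.

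Let $\omega\in\{\mu,\nu\}$. For a signed measure $\xi\ll\omega$, write $\|\xi\|_\omega^2=\sum_\ell\xi(\ell)^2/\omega(\ell)$. The total mass of $\xi$ has magnitude at most $\|\xi\|_\omega$. Also,

$$\|\pi\|_\omega^2\le\frac1{1-\mathrm{TV}(\mu,\nu)}\le2e^{\mathrm{KL}(\mu\|\nu)}\le2(1+\Delta_\alpha)^{1/(\alpha-1)},$$

by the Bretagnolle–Huber inequality and the monotonicity of Rényi divergences. In both parts of the theorem, $\Delta_\alpha$ is bounded. So the map $\xi\mapsto\xi-(\sum_\ell\xi(\ell))\pi$ has squared operator norm at most a constant $C_1$.

Apply the tensor product of these maps conditionally on $z$, and then average over $z$. This gives

$$\mathbb Eu^2\le\sum_{\substack{|H|\le D\\ c(H)\ne0}}(4C_1)^{|H|}\,\frac{r^2\rho^{2v}}{\mathbb P(\mathcal E_H)}\prod_{e\in H}\nu(\ell_e)(L(\ell_e)-1)^2\prod_{e\in H,\ e\subset U}\frac1{L(\ell_e)}. \tag{13}$$

**Step 4: from the second moment to the $\alpha$-th.** If $U\neq\emptyset$, then $\mathbb P(\mathcal E_H)=\theta^{|B|}r\rho^{|U|}$ and $\rho^{-|U|}\le\rho^{-1}e^{t(U)}$. If $U=\emptyset$, then $\mathbb P(\mathcal E_H)=\theta^v$, and we use $r\rho\le1$. In either case,

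$$\frac{r^2\rho^{2v}}{\mathbb P(\mathcal E_H)}\prod_{e\in H,\ e\subset U}\frac1{L(\ell_e)}\le\theta^{-v}\,r\rho^{2v-1}e^{-\phi_H(U)}.$$

The core maximizes $\phi_H$. Comparing it with $\emptyset$ and with $V(H)$ gives

$$\phi_H(U)\ge\max\{0,\phi_H(V(H))\}\ge(2-\alpha)\,\phi_H(V(H)).$$

Since $t(V(H))=(v-1)\log(1/\rho)$, the term of $H$ in (13) is at most

$$(4C_1)^{|H|}\,\theta^{-v}\,r\rho^{1+\alpha(v-1)}\prod_{e\in H}\nu(\ell_e)(L(\ell_e)-1)^2\max(L(\ell_e),1)^{\alpha-2}.$$

Now sum over the labels using (3). An edge set with $m$ edges and $v$ nodes contributes at most

$$\theta^{-v}\,r\rho^{1+\alpha(v-1)}\,y^m,\qquad y:=C_2\Delta_\alpha,$$

for a constant $C_2$.

**Step 5: counting.** Let $v=k+2$. Each contributing edge set contains a spanning forest rooted at $\{1,2\}$, which has $k\le D$ edges. There are at most $n^k/k!$ choices of the nodes, and at most $(k+2)^k\le e^{k+2}k!$ choices of the forest. The remaining edges contribute at most

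$$\Xi_k=\sum_{j\le D}\binom{\binom{k+2}2}{j}y^j .$$

Dividing by $r\rho^2$, we obtain

$$\mathrm{Corr}_D^2\le e^2\theta^{-2}\rho^{\alpha-1}\sum_{k=0}^D\Big(\frac{eC_2S_\alpha}{\theta}\Big)^k\,\Xi_k . \tag{14}$$

In part (a), $\Delta_\alpha\le1$, so $C_2$ depends only on $\alpha$. Moreover, $(k+1)\Delta_\alpha\le2$, so

$$\Xi_k\le\exp\Big(y\binom{k+2}2\Big)\le e^{C_2(k+2)}.$$

For small $c$, the sum in (14) is bounded by a convergent geometric series.

In part (b), $y=O(1)$. Then $\log\Xi_k$ is both $O((k+2)^2)$ and $O(D\log(D+2))$. The geometric mean of these two bounds is $(k+2)\cdot o(\log n)$, uniformly in $k$. Since $S_\alpha/\theta\le n^{-\epsilon}$, the sum in (14) is $n^{o(1)}$. ∎

#### 6.2.1. Proof of Lemma 2

We need three properties of cores.

**(i) If $G\subset G'$, then $\mathrm{core}(G)\subset\mathrm{core}(G')$.** This is the usual monotonicity of supermodular maximizers (Topkis, 1978). Writing $A$ and $A'$ for the two cores,

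$$\phi_{G'}(A\cup A')-\phi_{G'}(A')\ge\phi_{G'}(A)-\phi_{G'}(A\cap A')\ge\phi_G(A)-\phi_G(A\cap A')\ge0 .$$

**(ii) Deleting edges that have $L\le1$, or that are not inside the core, leaves the core unchanged.** Such a deletion preserves the value of $\phi$ at the core and does not increase it elsewhere.

**(iii) The core is determined separately in each connected component, and it contains no isolated node.** This holds because $\phi$ is additive over components and prices are positive.

**Exploring up to the core.** Given $G$, let $B$ be the set of nodes reachable from $\{1,2\}$ by paths, possibly of length zero, that avoid $\mathrm{core}(G)$. Let $H_0$ consist of the edges of $G$ that meet $B$. We call $(B,H_0)$ the *outcome* of $G$.

For an arbitrary pair $(B,H_0)$, put $R=V(H_0)\setminus B$. Call the pair *admissible* if:

1. every edge of $H_0$ meets $B$;
2. every node of $B$ is connected to $B\cap\{1,2\}$ by a path of $H_0$ inside $B$;
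3. every nonempty $A\subset B$ satisfies

$$\mathrm{gain}(A):=\sum_{e\in H_0,\ e\subset A\cup R}\log\max(L(\ell_e),1)-t(A)<0 .$$

Admissibility does not refer to $G$.

*Claim.* The outcome of $G$ is $(B,H_0)$ if and only if the pair is admissible, $H_0$ is exactly the set of edges of $G$ meeting $B$, and $R\subset\mathrm{core}(G\setminus H_0)$.

To prove this, suppose that $H_0$ is the set of edges of $G$ meeting $B$. For $A\subset B$ and $A'$ disjoint from $B$,

$$\phi_G(A'\cup A)\le\phi_{G\setminus H_0}(A')+\mathrm{gain}(A), \tag{15}$$

with equality if $R\subset A'$ or $A=\emptyset$.

Suppose the outcome is $(B,H_0)$. Then $\mathrm{core}(G)$ contains $R$ and avoids $B$. By (ii), it equals $\mathrm{core}(G\setminus H_0)$. Take $A'=\mathrm{core}(G)$ in (15). Since the core is the largest maximizer, condition 3 follows. Conditions 1 and 2 hold by construction.

Conversely, condition 3 and (15) show that no maximizer of $\phi_G$ meets $B$. Hence $\mathrm{core}(G)=\mathrm{core}(G\setminus H_0)\supset R$. The exploration reaches all of $B$ by condition 2, and it stops at $R$. This proves the claim.

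**Certifying the core.** By Möbius inversion,

$$\mathbf 1\{R\subset\mathrm{core}(G\setminus H_0)\}=\sum_{H_1\subset G\setminus H_0}c_R(H_1),$$

where

$$c_R(H_1)=\sum_{H'\subset H_1}(-1)^{|H_1\setminus H'|}\,\mathbf 1\{R\subset\mathrm{core}(H')\}.$$

Every $G$ has exactly one outcome. The claim therefore gives

$$1=\sum_{(B,H_0,H_1)}c_R(H_1)\,\mathbf 1\{H\subset G,\ \text{no edge of }G\setminus H\text{ meets }B\}. \tag{16}$$

Here $(B,H_0)$ ranges over admissible pairs, $H_1$ ranges over patterns avoiding $B$, and $H=H_0\cup H_1$.

Suppose $c_R(H_1)\neq0$. Some term of its defining sum is nonzero, so $R\subset\mathrm{core}(H_1)$ by (i). Moreover, for each $e\in H_1$, deleting $e$ changes the indicator for some $H'\subset H_1$ containing $e$. Otherwise the terms would cancel in pairs.

By (ii) and (i), the edge $e$ has $L>1$ and lies inside $\mathrm{core}(H')\subset\mathrm{core}(H_1)$. By (iii), its component in $H_1$ meets $R$. Consequently, the endpoints of $H_1$ are exactly $\mathrm{core}(H_1)$, and every node of $V(H)$ is connected in $H$ to $\{1,2\}$.

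The converse part of the claim, applied to $G=H$, shows that $\mathrm{core}(H)=\mathrm{core}(H_1)$. Thus $B=B(H)$, and the edges of $H$ inside its core are exactly $H_1$. In particular, $H$ determines the triple $(B,H_0,H_1)$.

Set $c(H)=c_R(H_1)$ for the patterns that arise in this way, and $c(H)=0$ otherwise. Then $|c(H)|\le2^{|H|}$, and (16) becomes (10). ∎

### 6.3. Proof of Corollary 1

For fixed $1<\alpha<\alpha'\le2$, (3) and the bound on $L$ give

$$S_{\alpha'}\lesssim\rho^{\epsilon(\alpha'-\alpha)}S_\alpha .$$

So $\bar S_\alpha=S_\alpha$ is polynomially large for every $\alpha<\alpha_*$, and polynomially small for every $\alpha>\alpha_*$. Since $w_\alpha=n^{1-\alpha(1-\kappa)}$, the conclusions follow from Theorem 1(b) just below $\alpha_*$ and Theorem 2(a) just above it. ∎

### 6.4. Proof of Corollary 2

In both models, $L=O(n^a)$ and, by (3), $\Delta_\alpha\asymp n^{-b+a(\alpha-1)}$. Hence

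$$S_\alpha\asymp n^{\kappa-b-(\alpha-1)(1-\kappa-a)}.$$

This exponent vanishes at $\alpha_*=1+(\kappa-b)/(1-\kappa-a)$.

The condition $a>a_0$ is equivalent to $\alpha_*>\min\{2,1/(1-\kappa)\}$. In that case, use Theorem 1(a) if $\kappa\ge1/2$. If $\kappa<1/2$, use Theorem 1(b) with $\alpha=1/(1-\kappa)$, for which $w_\alpha=1$.

If $a<a_0$, Corollary 1 applies and gives the stated value of $\gamma$. ∎

### 6.5. Proof of Corollary 3

If $\kappa>1/2$, then $\bar S_2\gtrsim n^{2\kappa-1}$, and Theorem 1(a) applies.

If $\beta/(1+\beta)<\kappa\le1/2$, take $\alpha=1/(1-\kappa)\in(1+\beta,2]$, so that $w_\alpha=1$. For a large constant $C$, we have $\mathbb Q(\rho<P\le C\rho)\gtrsim\rho^\beta$. Thus $\bar S_\alpha\gtrsim\rho^{1+\beta-\alpha}$ is polynomially large, and Theorem 1(b) applies.

If $\kappa<\kappa_*$, choose $\alpha$ strictly between $1/(1-\kappa)$ and $\min\{2,1+\beta\}$. Then $\Delta_\alpha\lesssim\mathbb E P^{1-\alpha}<\infty$, while $w_\alpha$ is polynomially small. Theorem 2(b) completes the proof. ∎

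## References

Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

Brennan, M., Bresler, G., and Huleihel, W. Universality of computational lower bounds for submatrix detection. *COLT*, 2019.

Carpentier, A., Giraud, C., and Verzelen, N. Phase transition for stochastic block model with more than $\sqrt n$ communities, I and II. Preprints, 2025.

Chen, Y., Lim, S. H., and Xu, H. Weighted graph clustering with non-uniform uncertainties. *ICML*, 2014.

Chen, Y. and Xu, J. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *JMLR*, 2016.

Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*, 2025.

Dhawan, A., Mao, C., and Wein, A. S. Detection of dense subhypergraphs by low-degree polynomials. *Random Structures & Algorithms*, 2025.

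Hopkins, S. B. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

Jones, C., Potechin, A., Rajendran, G., and Xu, J. Sum-of-squares lower bounds for densest $k$-subgraph. *STOC*, 2023.

Kunisky, D. Low coordinate degree algorithms, I and II. Preprints, 2024.

Lim, S. H., Chen, Y., and Xu, H. Clustering from general pairwise observations with applications to time-varying graphs. *JMLR*, 2017.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

Sohn, Y. and Wein, A. S. Sharp phase transitions in estimation with low-degree polynomials. *STOC*, 2025.

Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
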